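# Noise Bits Can Replace Eavesdropping in Private Gossip Averaging over Random Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private gossip protocol of Bouchra Pilet, Frey and Taïani, peers send pure noise before they start averaging. Its Higher Order Escape Theorem says that an attacker who corrupts a small fraction $\tau$ of the peers and watches a fraction $\theta<1$ of the links rarely obtains the value of an exchange. We study how far this guarantee extends to computationally unbounded attackers. In our model, rounds are random perfect matchings on $n$ peers, noise is uniform on $b$ bits, arithmetic is exact, and corruptions and taps are random. For small $\tau$, long runs and large $n$, we prove a sharp threshold at $\theta+2\tau b/\log_2 n=1$. Below it, the values that a typical honest peer receives during averaging keep almost all their entropy. Above it, they keep almost none. For every $\tau>0$, we also show that corrupted peers who prolong their own noise phase can exactly recover almost all partners and exchanged values of a long averaging phase. This requires no eavesdropping, only that $b$ be a large enough multiple of $\log n$.

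## 1 Introduction

Gossip averaging lets a network compute a mean through repeated exchanges between random pairs of peers. Each exchange is a linear relation between values. A coalition that knows the *schedule*, that is, who met whom, can therefore reconstruct values it never received [5,6]. It is natural to hope that a secret schedule prevents this.

Bouchra Pilet, Frey and Taïani [4] give this hope a quantitative form. Their Higher Order Escape Theorem states that the value of an exchange stays out of reach with probability at least

$$1-\frac{\tau}{1-\theta(1-\tau)}, \tag{1}$$

where $\tau$ is the fraction of corrupted peers and $\theta$ the fraction of watched links. They also argue that indirect attacks need an eavesdropper. Their proof treats one recursive attack, which stops at the first unwatched link. It does not consider that the values themselves carry information about the schedule.

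In this paper, we measure that information in a synchronous version of their protocol, with uniform $b$-bit noise, exact arithmetic and an unbounded attacker. A round of the schedule has about $\frac n2\log n$ bits of entropy. The eavesdropper learns a fraction $\theta$ of them, and the corrupted peers receive about $\tau nb$ further bits. We prove that, as $\tau\to0$ and over long runs, the two sources are interchangeable: the equivocation of a typical honest peer's messages falls from almost all to almost nothing at

$$\theta+\frac{2\tau b}{\log n}=1$$

(Theorem 1). Below this line, the guarantee (1) holds asymptotically against every attack, and protects nearly all the bits of a value. Above it, nearly all those bits leak, although (1) tends to 1. The result holds for every input distribution, because the attack uses the randomness of the protocol's own noise.

We then give an example in which (1) fails outright (Theorem 2). The protocol lets each peer choose how long it sends noise. If the corrupted peers keep sending it, their noise acts as a tracer. For any $\tau>0$, with $\theta=0$, a long run and $b$ a large multiple of $\log n$, they recover almost all exchanged values exactly.

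Like (1), both theorems concern exchanged values. We do not claim that they expose an initial value that was masked with the help of an honest partner.

## 2 System Model and Problem

**System model.** There are $n$ peers, with $n$ even, and logarithms are in base 2. In round $t$, peers are paired by an independent uniform perfect matching $S_t$. We regard it both as an involution and as a symmetric permutation matrix, and put $P_t=(I+S_t)/2$. Peers communicate directly, without the relays of [4, Section 3.2].

Let $M=2^b$. The input vector $val\in\{0,\dots,M-1\}^n$ has any known distribution and is independent of all other randomness. Fix a privacy level $l\ge2$. In the *noise rounds* $t=1-l,\dots,0$, each peer $u$ sends an independent uniform value $z_t(u)\in\{0,\dots,M-1\}$. It then corrects its accumulated error and runs the *averaging rounds* $1,\dots,T$. By the computation in [4, Property 2], the successive states are

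$$x_0=val+\tfrac12\sum_{t\le0}(S_t-I)z_t,\qquad x_t=P_tx_{t-1}.$$

In round $t\ge1$, peer $u$ receives $y_t(u)=x_{t-1}(S_tu)$.

Asymptotic notation refers to $n\to\infty$, with all parameters except $b$ fixed. Each value has $O(M)$ possibilities, so its entropy is at most $b+O(1)$.

The matchings form a multigraph whose edges are labelled by rounds. For any fixed radius, the ball around a given peer is a tree with probability $1-O(1/n)$, since exploring it reveals boundedly many edges. We then call the peer *tree-like*, taking the radius as large as the argument needs.

**The reconstruction problem.** Each peer belongs to the corrupted set $C$ independently with probability $\tau$. Each exchange is tapped independently with probability $\theta$. A tap reveals the pair and the round, but not the contents. Let $J$ be the list of tapped exchanges.

The *record* $O_u$ of a peer consists of its input, its noise, its partners and the values it receives up to round $T$. The attacker's view is

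$$V=(C,J,(O_c)_{c\in C}).$$

For privacy guarantees we use the larger view $V^+=(V,x_T)$. All later observations can be simulated from $V^+$, so it covers an attacker who watches forever. We measure what remains hidden by the normalized equivocation

$$\mathrm{Eq}(V)=\frac1{nTb}\sum_u H\big(y_1(u),\dots,y_T(u)\mid V,\ u\notin C\big),$$

and define $\mathrm{Eq}(V^+)$ in the same way.

Finally, $Z_s$ denotes the inputs, the noise and all matchings up to round $s$, and $Z=Z_T$.

## 3 Learning the Schedule from Values

### 3.1 The Decoder

We first describe how to shortlist the next matching when the past $Z_s$ is known. The attacker does not know the past. The chain rule for entropy will remove this assumption at a cost independent of $T$.

Let $k_0=\lceil\tau^{-1/8}\rceil$ and $L=k_0^2$, so that $k_0\to\infty$ and $\tau L^3\to0$ as $\tau\to0$. A *window* is a sequence $\omega=(\sigma_0,\dots,\sigma_L)$ of perfect matchings. Put $\Pi_k=(I+\sigma_k)/2$, $\Pi=\Pi_0$, and

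$$W_k=\sigma_k\Pi_{k-1}\cdots\Pi_1\qquad(k_0<k\le L).$$

If the state after round 0 of the window is $x$, then peer $c$ receives $(W_kx)(c)$ in round $k$.

Let $A$ be the matrix with rows

$$a_i=2^{(k-1)/2}\,W_k(c,\cdot),\qquad i=(c,k),\quad c\in C,\quad k_0<k\le L.$$

It has $N=|C|(L-k_0)$ rows. Put $K=\Pi A^{\top}A\Pi$. We call $\omega$ *regular* if:

- **(R1)** $\|W_kv\|\le\tau\|v\|$ for all $v\perp\mathbf 1$ and $k_0<k\le L$;
- **(R2)** $\sum_uK(u,u)^2\le\tau^2L^4n$;
- **(R3)** $\sum_{i\ne j}(a_i\Pi\sigma_1\Pi a_j^{\top})^2\le\tau^2L^4n$.

Primes denote the same objects for a second window $\omega'$. The true window is $\omega=(S_s,\dots,S_{s+L})$.

> **Algorithm 1: Candidates for round $s+1$.**
> 1. Compute $x_s$ from $Z_s$, and read $Ax_s$ from $V$.
> 2. List the regular windows $\omega'$ with $\sigma'_0=S_s$ that agree with the taps of rounds $s+1,\dots,s+L$.
> 3. Keep those with $A'x_s=Ax_s$.
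> 4. Return their matchings $\sigma'_1$.

### 3.2 Using Noise as a Probe

In the *probing attack*, used only in Section 4.3, corrupted peers choose the privacy level $l+T$. They thus send fresh uniform noise throughout rounds $1,\dots,T$, while honest peers average. This follows the protocol and does not change the eventual result [4, Property 1]. The attacker then outputs one execution drawn from the conditional distribution given its view.

## 4 Evaluation

We analyze the decoder, derive the threshold from it, and then turn to the probing attack.

### 4.1 Decoder Correctness

We will use the following elementary fact. If $z$ has independent uniform coordinates in $\{0,\dots,M-1\}$, $F$ is a real matrix and $U$ is an affine subspace, then

$$\Pr[Fz\in U]\le M^{-(\operatorname{rank}F-\dim U)}. \tag{2}$$

Indeed, quotient by the direction of $U$, choose a column basis of the resulting map, and fix all other coordinates of $z$. At most one choice of the basis coordinates works.

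**Property 1 (Generic State Property).** *Fix $s\ge1$. Given the matchings and inputs, $x_s$ is an affine function of the noise. With probability $1-o(1)$, the image of its linear part has codimension $o(n)$ in $\operatorname{Im}P_s$.*

*Proof.* The union of two matchings consists of cycles. As almost all peers are tree-like, there are $o(n)$ cycles with probability $1-o(1)$.

For $x_0$, the image contains $\operatorname{Im}(S_0-I)+\operatorname{Im}(S_{-1}-I)$. A vector orthogonal to this sum is constant on each cycle of $S_0\cup S_{-1}$. So the image has codimension $o(n)$ in $\mathbb R^n$, which gives the case $s=1$.

For $t\ge2$, a vector of $\operatorname{Im}P_{t-1}$ killed by $P_t$ satisfies $S_{t-1}v=v$ and $S_tv=-v$. It is determined by one entry per cycle of $S_{t-1}\cup S_t$. Each further round thus loses $o(n)$ dimensions, and every $\operatorname{Im}P_t$ has dimension $n/2$. □

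**Property 2 (Regularity Property).** *For small $\tau$ and large $n$, a uniformly random window is regular with probability at least $1-3/L$, over the window and $C$.*

*Proof.* *(R1).* Friedman's theorem [7] states that, for fixed $d\ge3$ and $\xi>0$, the sum of $d$ independent uniform perfect matchings has norm at most $2\sqrt{d-1}+\xi$ on $\mathbf1^\perp$ with probability $1-o(1)$. For $d=3$ we may take the bound to be $2.9$. This gives

$$\sum_{j=1}^3\|(I-\Pi_j)v\|^2\ge\|v\|^2/20\qquad(v\perp\mathbf1).$$

Put $v_0=v$, $v_j=\Pi_jv_{j-1}$ and $d_j=\|v_j-v_{j-1}\|$. Then $\|(I-\Pi_j)v\|\le\|v-v_j\|\le d_1+d_2+d_3$. Hence

$$\|v\|^2-\|v_3\|^2=\sum_j d_j^2\ge\|v\|^2/180.$$

The same holds for each of the first $\lfloor k_0/3\rfloor$ disjoint triples of rounds. This proves (R1) with probability $1-o(1)$ for small $\tau$.

In the next two computations, all matrices have bounded entries and boundedly many nonzero entries per row and column. Peers that are not tree-like therefore contribute $o(n)$ in expectation.

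*(R2).* If $u$ is tree-like, column $u$ of $W_k\Pi$ has $2^k$ nonzero entries, each equal to $2^{-k}$. So $K(u,u)=\sum_k2^{-k-1}X_k$, where $X_k$ is binomial with parameters $2^k$ and $\tau$. Each summand has $L^2$ norm at most $\frac12\sqrt{\tau^2+\tau2^{-k}}\le\tau$. The sum in (R2) thus has expectation at most $\tau^2L^2n+o(n)$.

*(R3).* Let $\widehat W_k=2^{(k-1)/2}W_k$ and $\Gamma_k=\widehat W_k^{\top}\widehat W_k$, and let $u$ be tree-like. Then $\Gamma_k(u,u)=1$.

For $v\neq u$, columns $u$ and $v$ of $W_k$ overlap exactly when the labels on the path from $u$ to $v$ lie in $\{1,\dots,k-1\}$, rise to a peak $j$, and then fall. Either slope may be empty. There are $4^{j-1}$ such $v$. For each, the columns share $2^{k-j}$ positions, so $\Gamma_k(u,v)=2^{1-j}$. Row $u$ therefore has squared norm $k$, and $\mathbb E\|\Gamma_k\|_F^2\le Ln+o(n)$.

The matrix $Q=\Pi\sigma_1\Pi$ has norm at most 1, so

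$$\|\widehat W_kQ\widehat W_{k'}^{\top}\|_F^2=\operatorname{tr}(Q\Gamma_{k'}Q\Gamma_k)\le\|\Gamma_k\|_F\|\Gamma_{k'}\|_F.$$

An entry $(c,c')$ with $c\ne c'$ appears in (R3) with probability $\tau^2$. An entry with $c=c'$ and $k\ne k'$ is zero if $c$ is tree-like. Indeed, the two rows are supported in the branches at $c$ behind its edges labelled $k$ and $k'$, while $Q$ moves only along labels 0 and 1. The sum in (R3) thus has expectation at most $\tau^2L^3n+o(n)$.

Markov's inequality completes the proof. □

We now split the possible matchings into two classes. The first is small. In the second, consistency with the view imposes almost as many independent equations as there are observations.

Fix $\delta\in(0,1)$, $m=\lceil\delta^{-2}\rceil$ and a window $\omega$. Write $u\approx v$ if $u$ and $v$ are within distance $2L$ in the multigraph of $\omega$. Note that $K(u,v)\ne0$ implies $u\approx v$.

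For a perfect matching $\sigma$, call $v$ a *witness* for $u$ if $u\approx v$ and $\sigma u\approx\sigma v$. Let $B(\sigma)$ be the set of peers with at most $m$ witnesses. This set is invariant under $\sigma$. We say that $\sigma$ is *close* to $\omega$ if $|B(\sigma)|<\delta n$.

**Property 3 (Counting Property).** *At most $n^{3\delta n}2^{O(n)}$ matchings are close to $\omega$.*

*Proof.* Let $\sigma$ be close. Select each peer with probability $\delta$, then add every peer that has no selected witness. The resulting set has expected size at most

$$\delta n+\delta n+(1-\delta)^mn\le3\delta n.$$

So some set $X$ of size at most $3\delta n$ contains a witness for every peer outside it.

To describe $\sigma$, give $X$ and $\sigma|_X$. For each other peer $u$, give a witness $v\in X$ among the peers near $u$, and give $\sigma u$ among the peers near $\sigma v$. These last two choices have $O(1)$ possibilities each. □

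**Property 4 (Rank Property).** *Let $\omega,\omega'$ be regular, with $\sigma'_0=\sigma_0$ and with $\sigma'_1$ not close to $\omega$. Then*

$$\operatorname{rank}\big((A-A')\Pi\big)\ge N-c_\delta\tau^2L^4n,$$

*where $c_\delta$ depends only on $\delta$.*

*Proof.* Write $\sigma=\sigma'_1$ and $B=B(\sigma)$, and let $I_B$ be the diagonal projection onto $B$. The matrix $Q=\Pi\sigma I_B\Pi$ is symmetric with nonnegative entries. We compare

$$G=AQA^{\top}\qquad\text{and}\qquad G'=A'QA'^{\top}.$$

*The matrix $G$ is small.* We have

$$\|G\|_F^2=\operatorname{tr}(\sigma I_BK\sigma I_BK)=\sum_{u,v\in B}K(u,v)K(\sigma u,\sigma v).$$

For each $u$, at most $m$ terms are nonzero, and likewise for each $v$. Put $\kappa_u=K(u,u)$. Since $K$ is positive semidefinite, each term is at most $(\kappa_u^2+\kappa_v^2+\kappa_{\sigma u}^2+\kappa_{\sigma v}^2)/4$. By (R2), $\|G\|_F^2\le m\tau^2L^4n$.

*The matrix $G'$ is nearly diagonal.* Entrywise, $0\le Q\le\Pi\sigma\Pi$. By (R3) for $\omega'$, the off-diagonal part $G'_{\rm off}$ satisfies $\|G'_{\rm off}\|_F^2\le\tau^2L^4n$.

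*The diagonal of $G'$ is large.* Let $i=(c,k)$. Entrywise, $\Pi\ge I/2$. Also $a'_i\sigma=a'_i$, and every nonzero entry of $W'_k$ is at least $2^{1-k}$. Therefore

$$G'_{ii}\ge\tfrac14\sum_{u\in B}a'_i(u)^2\ge\tfrac14(W'_k\mathbf 1_B)(c).$$

By (R1), $\|W'_k\mathbf1_B-\frac{|B|}n\mathbf1\|^2\le\tau^2n$. Since $|B|\ge\delta n$, we get $G'_{ii}\ge\delta/8$ for all but at most $4\tau^2Ln/\delta^2$ exceptional indices $i$.

Let $U$ be the space of vectors $w$ that vanish at the exceptional indices and satisfy $w^{\top}(A-A')\Pi=0$. For $w\in U$ we have $w^{\top}Gw=w^{\top}G'w$, so

$$w^{\top}(G-G'_{\rm off})w\ge\tfrac\delta8\|w\|^2.$$

Thus $G-G'_{\rm off}$ has at least $\dim U$ eigenvalues that are at least $\delta/8$. It follows that

$$\tfrac{\delta^2}{64}\dim U\le\|G-G'_{\rm off}\|_F^2\le2(m+1)\tau^2L^4n.$$

Adding the number of exceptional indices bounds the dimension of the left kernel of $(A-A')\Pi$ as required. □

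From now on, "for small $\tau$, large $T$ and large $n$" means that these parameters are chosen in that order, each bound depending on the earlier choices.

**Property 5 (Decoding Property).** *Fix $\delta\in(0,1)$, $\theta\in[0,1)$ and $\alpha>1-\theta$, and let $b=(\alpha+o(1))\log n/(2\tau)$. For small $\tau$, large $T$ and large $n$,*

$$H(Z\mid V)\le5\delta Tn\log n.$$

*Proof.* Fix $1\le s\le T-L$, and condition on everything except the noise. With probability $1-o(1)$, the following hold:

- the conclusion of Property 1;
- $N=(\tau+o(1))(L-k_0)n$;
- rounds $s+1,\dots,s+L$ contain $(1-\theta+o(1))Ln/2$ untapped pairs.

In this case, step 2 of Algorithm 1 lists at most $n^{(1-\theta+o(1))Ln/2}$ windows.

Suppose also that the true window $\omega$ is regular. Take a listed $\omega'$ whose matching $\sigma'_1$ is not close to $\omega$. By Properties 1 and 4 and by (2), it passes step 3 with probability at most

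$$M^{-(N-c_\delta\tau^2L^4n-o(n))}=n^{-\left(\alpha(1-1/k_0-c_\delta\tau L^3)-o(1)\right)Ln/2}.$$

For small $\tau$, we have $\alpha(1-1/k_0-c_\delta\tau L^3)>1-\theta$. A union bound shows that, with probability $1-o(1)$, no such window passes.

By Properties 2 and 3, with probability at least $1-4/L$ the output contains $S_{s+1}$ and has at most $n^{3\delta n}2^{O(n)}$ elements. Hence

$$H(S_{s+1}\mid Z_s,V)\le(3\delta+4/L)\,n\log n+O(n)\le4\delta n\log n.$$

We sum over $s$ using the chain rule. The remaining terms come from $Z_1$ and the last $L-1$ matchings. Their entropy is at most $c\,n\log n$, with $c$ independent of $T$. This is below $\delta Tn\log n$ for large $T$. □

### 4.2 Precision Threshold

We now pass from the whole execution to a single peer. The decoder yields both sides of the threshold. For privacy, the idea is that a larger coalition learns almost everything from barely enough bits. Almost none of those bits can then be predictable from the view of the smaller coalition.

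**Theorem 1 (Precision Threshold Theorem).** *In the model of Section 2, fix $l\ge2$, $\theta\in[0,1)$, $\alpha>0$ and $\varepsilon>0$, and let*

$$b=(\alpha+o(1))\frac{\log n}{2\tau}.$$

*For small $\tau$, large $T$ and large $n$, and for every input distribution:*

1. *If $\alpha+\theta>1$, then $\mathrm{Eq}(V)\le\varepsilon$ and $H(S_1,\dots,S_T\mid V)\le\varepsilon Tn\log n$.*
2. *If $\alpha+\theta<1$, then $\mathrm{Eq}(V^+)\ge1-\varepsilon$.*

*Proof.* Let $Y=J$ in case 1 and $Y=(J,x_T)$ in case 2. We vary the corrupted fraction while keeping $b$ fixed. Let $C_q$ contain each peer independently with probability $q$, and let $V_q$ be the corresponding view. Define

$$\Phi(q)=\mathbb E_{C_q}H(O_{C_q}\mid Y),\qquad g(q)=\frac1n\sum_u\mathbb E_{C_q}H(O_u\mid O_{C_q\setminus\{u\}},Y).$$

Differentiating the polynomial $\Phi$ gives $\Phi'=ng$. Since conditioning reduces entropy, $g$ is nonincreasing. The records are functions of $Z$, and $C_q$ is independent of $(Z,Y)$, so

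$$\Phi(q)=H(Z\mid Y)-H(Z\mid V_q,Y). \tag{3}$$

Rescale by setting $\gamma(a)=g(a\tau/\alpha)/(Tb)$. For fixed $a$,

$$\int_0^a\gamma=\frac{\Phi(a\tau/\alpha)}{\frac12Tn\log n}+o(1). \tag{4}$$

At $q=a\tau/\alpha$ we have $b=(a+o(1))\log n/(2q)$. So Property 5 applies to $V_q$ whenever $a>1-\theta$.

Fix a small $\delta>0$. Apart from $y_1(u),\dots,y_T(u)$, the record $O_u$ has entropy at most $(2l+1)b+(T+l)\log n$. This is at most $\delta Tb$ for small $\tau$ and large $T$. Consequently $\gamma\le1+2\delta$, and the equivocation in the statement lies between $\gamma(\alpha)-\delta$ and $\gamma(\alpha)$.

*Case 1.* Let $a$ be the midpoint of $1-\theta$ and $\alpha$. By monotonicity, (3), (4) and Property 5,

$$(\alpha-a)\gamma(\alpha)\le\int_a^\alpha\gamma\le10\delta+o(1).$$

Taking $\delta$ small proves the first claim. The second is Property 5 itself.

*Case 2.* Let $a=1-\theta+\delta$. Given $J$, the untapped pairs of each round form an independent uniform matching of the remaining peers. Also $H(x_T)\le n(b+O(1))$. For large $T$, it follows that

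$$H(Z\mid Y)\ge H(S_1,\dots,S_T\mid J)-H(x_T)\ge(1-\theta-\delta)\tfrac12Tn\log n.$$

By (3), (4) and Property 5,

$$a-12\delta-o(1)\le\int_0^a\gamma\le\alpha(1+2\delta)+(a-\alpha)\gamma(\alpha).$$

Thus $\gamma(\alpha)\ge1-15\delta/(1-\theta-\alpha)$, and we take $\delta$ small. □

In case 2, Fano's inequality shows that any attacker guesses $y_t(u)$ with probability at most $\varepsilon+o(1)$, for a random honest peer $u$ and a random averaging round $t\le T$. This is the small-$\tau$ conclusion of (1), now valid against all attacks.

In case 1, apply Markov's inequality to the negative logarithm of the posterior probability. The attacker can list $2^{\sqrt\varepsilon Tb}$ sequences that contain everything a random honest peer received during averaging, with probability at least $1-\sqrt\varepsilon$.

### 4.3 Exact Recovery

Theorem 1 needs $\tau$ to be small and measures leakage by entropy. The probing attack removes both restrictions, at the price of wider noise.

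**Theorem 2 (Probing Theorem).** *Fix $l$, $\tau\in(0,1)$ and $\varepsilon>0$, and let $\theta=0$. There are constants $\beta$ and $T_0$ such that the following holds for every fixed $T\ge T_0$, large $n$ and $b\ge\beta\log n$. Among the pairs $(u,t)$ with $u$ honest and $1\le t\le T$, the probing attack gets both the partner and the received value exactly right for all but an expected $\varepsilon nT$.*

*Proof.* Primes now denote the attacker's sampled execution. It has the same view and the same distribution as the true one.

*Step 1: the two schedules respond to probes in almost the same way.* A *contact* is a pair $(u,t)$ with $u$ honest, $1\le t\le T$ and $S_tu\in C$. Let $z$ and $w$ be the vectors of values that corrupted peers send and receive at contacts. Then

$$w=F_Sz+E_Sx_0,$$

where $x_0$ is restricted to honest peers, and $F_S,E_S$ depend only on $C$ and $S=(S_1,\dots,S_T)$.

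The entry of $F_S$ in row $(v,t')$ and column $(u,t)$ is nonzero exactly when $t<t'$ and there is a walk from $u$ to $v$ through honest peers whose labels increase strictly within $(t,t')$. The walk may be empty. We then say that $(u,t)$ *reaches* $(v,t')$.

The two views agree, so $(F_S-F_{S'})z$ lies in $\operatorname{Im}E_S+\operatorname{Im}E_{S'}$, which has dimension at most $2n$. Condition on $C$ and $S$, and apply (2) to each of the at most $n^{nT/2}$ schedules with the same contacts. With probability $1-o(1)$,

$$\operatorname{rank}(F_S-F_{S'})\le2n+nT/\beta. \tag{5}$$

*Step 2: the two schedules almost agree.* Let $d$ be a large integer and $R=d^2$. Cut the averaging rounds into blocks of $R$ consecutive rounds, the last possibly shorter. The matrix $F_S-F_{S'}$ is block triangular, so the ranks of its diagonal blocks sum to at most its rank.

Call a contact *faulty* if its row in the diagonal block is nonzero. Each column of a diagonal block has at most $2^{R+1}$ nonzero entries, and a column basis covers all nonzero rows. By (5), at most $2^{R+1}(2n+nT/\beta)$ contacts are faulty.

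The schedules agree on all pairs that involve a corrupted peer. Consider any other $(u,t)$, and suppose that:

- **(a)** the previous and next contacts of $u$, at rounds $t^-<t<t^+$, lie in the block of $t$;
- **(b)** for each $r\in(t^-,t^+)$, the peer $v_r=S_ru$ has its previous and next contacts, at rounds $r^-<r<r^+$, in this block;
- **(c)** none of the contacts $(u,t^+)$ and $(v_r,r^+)$ is faulty;
- **(d)** the ball of radius $R+2$ around $u$ is a tree in both $S$ and $S'$.

In $S$, the contact $(u,t^-)$ reaches $(v_r,r^+)$, and $(v_r,r^-)$ reaches $(u,t^+)$. By (c), the same holds in $S'$. In a tree, a walk with increasing labels is a path. So the path between $u$ and $v_r$ in $S'$ has increasing labels in both directions. It is therefore a single edge, with some label $\rho(r)\in(t^-,t^+)$.

For $r<s$ in this interval, $(v_r,r^-)$ reaches $(v_s,s^+)$ in $S$, and hence in $S'$. The walk in $S'$ must be $v_r,u,v_s$, so $\rho(r)<\rho(s)$. Thus $\rho$ is the identity, and $S'_tu=S_tu$.

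We now count the exceptions. At most a fraction $4/d+R/T$ of rounds lie in the incomplete block or among the first or last $2d$ rounds of a block. For other rounds, (a) and (b) hold if each peer involved has a contact within $d$ rounds on both sides. This fails with probability at most $(2+4d)(1-\tau)^d+o(1)$. Each faulty contact violates (c) for at most $R(R+1)$ pairs $(u,t)$. Condition (d) fails with probability $o(1)$.

Let $\mathcal E=\{(u,t):S_tu\ne S'_tu\}$. Given $\eta>0$, choose $d$ large, and then $\beta$ and $T_0\ge1/\eta$ large. We obtain $\mathbb E|\mathcal E|\le\eta^2nT$. In particular, $|\mathcal E|\le\eta nT$ with probability at least $1-\eta$.

*Step 3: the values almost agree.* Put $\Delta_t(u)=x_t(u)-x'_t(u)$ for honest $u$, and $\Delta_t(u)=0$ for corrupted $u$. Since the views agree,

$$\Delta_t(u)=\tfrac12\big(\Delta_{t-1}(u)+\Delta_{t-1}(S_tu)\big)\qquad\text{for }(u,t)\notin\mathcal E, \tag{6}$$

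$$\Delta_{t-1}(c)=\Delta_{t-1}(S_tc)=0\qquad\text{for }c\in C,\ 1\le t\le T. \tag{7}$$

We claim that, for small $\eta$, the following holds with probability $1-o(1)$. For *every* set $\mathcal E$ of size at most $\eta nT$, every solution of (6) and (7) has at most $2\varepsilon nT$ nonzero entries with $t<T$.

Fix such a set, and fix $C$ with $|C|\ge\tau n/2$. Under (6), the free parameters are $\Delta_0$ and the entries indexed by $\mathcal E$. There are at most $2\eta nT$ of them. Each $\Delta_t(u)$ is a linear form in these parameters, determined by $S_1,\dots,S_t$.

Reveal the schedule in order, maintaining the span $U$ of the forms that (7) forces to vanish. In round $t$, first add the forms $\Delta_{t-1}(c)$ for $c\in C$. Then, one step at a time, reveal the partner $v$ of an unmatched corrupted peer and add $\Delta_{t-1}(v)$. This takes at least $\tau n/4$ steps. Finally reveal the rest of $S_t$.

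Call a step *live* if, when it starts, at least $\varepsilon n$ of the forms $\Delta_{t-1}(\cdot)$ lie outside $U$. The corresponding peers are honest and still unmatched. A live step therefore increases $\dim U$ with conditional probability at least $\varepsilon$.

Suppose that some solution has more than $2\varepsilon nT$ nonzero entries. Then at least $\varepsilon T$ rounds have at least $\varepsilon n$ nonzero entries each, and every step of those rounds is live. So there are at least $\varepsilon\tau nT/4$ live steps, while $\dim U$ increases at most $2\eta nT$ times. If $\eta\le\varepsilon^2\tau/16$, comparison with a binomial variable and Chernoff's bound show that this has probability at most $\exp(-\varepsilon^2\tau nT/32)$. There are at most $(e/\eta)^{\eta nT}$ sets $\mathcal E$, so the claim follows for small $\eta$.

Values sent by corrupted peers are known. The expected number of pairs with a wrong partner or a wrong received value is therefore at most $(\eta^2+\eta+2\varepsilon+o(1))nT$. Rescaling $\varepsilon$ proves the theorem. □

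At $\theta=0$, the bound (1) equals $1-\tau$. Theorem 2 shows that no positive bound depending only on $\tau$ can replace it against general attackers.

The order $\log n$ is necessary for recovering partners. If $b=o(\log n)$, all the values in the view have entropy $o(n\log n)$. Given $C$ and the pairs that touch it, the $p$ remaining pairs have entropy $p\log n-O(n)$. A guess that gets $k$ of them right lets us describe them all in $(p-k)\log n+O(n)$ bits. Hence $\mathbb Ek=o(n)$.

## 5 Related work

Most reconstruction attacks on gossip start from a known communication pattern. El Mrini, Cyffers and Bellet [6] solve the linear system defined by the gossip matrices. Their method extends to dynamic networks if each matrix is known. Dekker, Erkin and Conti [5] attack repeated summations whose participants are known. On the defensive side, Sabater, Ben Mokhtar and Ramon [11] prove privacy while giving the attacker all interactions. Our results give a reason for this cautious assumption even when nobody monitors traffic.

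The closest attack with hidden coefficients is that of Yu, Ji, Bjerva and Li [14]. They use lattice reduction on vector-valued secure aggregates, one round at a time, to recover the states of honest neighbours of corrupted nodes. Unique recovery there needs at least as many corrupted as honest nodes in the attacked subgraph. Their attack is practical, which ours is not. Ours reaches exchanges between two honest peers, works with an arbitrarily small corrupted fraction, and has a matching privacy bound. Network tomography [12] also infers links from values, but it targets the links among observed nodes of a fixed graph.

Precision thresholds for one hidden permutation are known in shuffled linear regression [9,13]. Lufkin, Wu and Xu [8] locate them, in sublinear dimension, at signal-to-noise ratios $n^2$ for almost exact recovery and $n^4$ for exact recovery. We borrow from this literature the union bound over wrong permutations. There, the design matrix is known and every response is observed. Here the state is unknown, the hidden matchings are composed over time, and only a fraction $\tau$ of the outputs is seen. Properties 3 and 4 supply the sharp constant in this setting.

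Several tools come from earlier work. The integration in Theorem 1 is the area-theorem method of coding theory [3]. Reeves, Xu and Zadik [10] established an all-or-nothing transition of a similar kind in sparse regression. The end of Property 4 adapts the standard argument that nearly diagonal matrices have high rank [1]. Property 3 uses the usual random construction of a dominating set [2].

## 6 Conclusion

For the protocol of [4] on random matchings, the protection given by unwatched links depends on the width of the noise. For small $\tau$ and long runs, exchanged values keep almost all their entropy up to $(1-\theta)\log n/(2\tau)$ bits of noise, and lose almost all of it beyond that point. With a larger multiple of $\log n$ bits, probing peers recover almost all of them exactly, without eavesdropping.

Our bounds are asymptotic, and our attacks use exhaustive search. We have not shown that exact recovery begins at the entropy threshold. That question remains open, as do efficient attacks and asynchronous schedules.
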